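# Linear systems with neural network nonlinearities: A short proof of the acausal Zames-Falb stability test via clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the local stability test of Pauli, Gramlich, Berberich and Allgöwer for a discrete-time linear system in feedback with a feed-forward neural network. The test assumes local sector and slope bounds on the activations. It certifies an ellipsoid inside the region of attraction, using full-block circle / Yakubovich multipliers and acausal Zames-Falb multipliers of finite order. Its one difficult ingredient is the nonnegativity of the Zames-Falb form on finite horizons. We obtain this from a single observation: clipping the peaks of a signal cannot increase the form. No rearrangement inequality, Birkhoff decomposition, convex potential or multi-valued loop transformation is needed, and one argument covers repeated, non-repeated and odd activations. Neurons coupled by the Zames-Falb multiplier must share their shifted activation and their slope bounds. The latter requirement is implicit in the original proof, and we show by example that the test is false without it.

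## I. Introduction

A neural network (NN) that acts as a controller should come with a guarantee that the closed loop is stable. Integral quadratic constraints (IQCs) [1] provide such guarantees by turning elementary bounds on the activation functions into linear matrix inequalities (LMIs). Yin, Seiler and Arcak [2] used local constraints of this kind to estimate the region of attraction (ROA). Pauli, Gramlich, Berberich and Allgöwer [3] extended their test to a much larger class of multipliers, which includes acausal Zames-Falb multipliers [4].

In this paper, we revisit the main result of the latter work, [3, Theorem 2]. Its dissipation argument is short. The difficulty lies in showing that the Zames-Falb constraint holds on every finite horizon, and two approaches to this are in use.

The first, taken in [3], quotes an inequality of Willems and Brockett [5]. That inequality rests on the rearrangement inequality of Hardy, Littlewood and Pólya and on Birkhoff's theorem on doubly stochastic matrices. Finite slope bounds are then treated by passing to a multi-valued monotone map [6], and non-repeated activations by a reduction from [7]. The recent treatment in [8] also quotes the underlying matrix inequality. The second approach, which goes back to [4], integrates the nonlinearity to a convex potential and combines subgradient inequalities for it [9], [10], [11].

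Our contribution is a proof that needs neither construction. We lower the samples of largest magnitude to the next magnitude that occurs. The resulting decrease of the Zames-Falb form is a sum of products of numbers with equal signs. After finitely many such steps the signal is zero, so the form was nonnegative. Clipping never leaves the box on which the slope bounds hold, so the argument is local from the outset. It covers the multiplier structures of [3], provided that coupled neurons share their shifted activation and their slope bounds.

Several ingredients are classical or borrowed. Inspecting a diagonally dominant row at an entry of largest magnitude is the standard argument behind discrete maximum principles, cf. [12]. That truncation decreases a quadratic energy is the Markov property of Dirichlet forms [13], which has a nonsymmetric version [14]. We are not aware of an earlier proof of the Zames-Falb inequality along these lines. The multiplier factorization and its Toeplitz summation come from [3], the circle / Yakubovich argument from [7], and the induction over time from the static case in [2].

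Section II describes the system and the multipliers, and Section III proves the stability test. Section IV shows that the requirement on the slope bounds cannot be dropped, and Section V concludes. The clipping argument is given in full in the Appendix. None of our proofs relies on a cited result.

**Notation:** Intervals between vectors are understood componentwise. A diagonal matrix belongs to such an interval if its diagonal does. We write $(a,b,\dots)$ for stacked column vectors, $\mathbb S^n$ for the symmetric $n\times n$ matrices and $\|\cdot\|$ for the Euclidean norm. The subscripts $k,m$ denote time, and $i,h$ denote neurons. For $X\succ0$, we set
$$\mathcal E(X,x_*)=\{x\mid (x-x_*)^\top X(x-x_*)\le 1\}.$$

## II. NN description using local IQCs

### A. Problem formulation

Consider the plant $x_{k+1}=Ax_k+Bu_k$, whose input is computed by the network
$$w^0=Cx,\qquad v^j=W^{j-1}w^{j-1}+b^{j-1},\qquad w^j=\phi^j(v^j),\qquad u=W^lw^l+b^l,$$
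where $j=1,\dots,l$ and each $\phi^j$ acts componentwise. There are $n$ neurons in total and $n_1$ in the first layer. We stack their inputs and outputs into $v,w\in\mathbb R^n$.

Fix a steady state $x_*$. Its ROA is the set of initial states whose trajectories converge to $x_*$. From now on, $x,v,w$ denote deviations from the steady-state values (these carry tildes in [3]). The loop becomes
$$x_{k+1}=Ax_k+BR_uw_k,\qquad v_k=N_0x_k+N_{1:l-1}w_k,\qquad w_k=\phi(v_k).\tag{1}$$
Here $R_u=[\,0\ \ W^l\,]$ and $N_0=[\,Q^\top\ \ 0\,]^\top$ with $Q=W^0C$. The matrix $N_{1:l-1}$ has $W^1,\dots,W^{l-1}$ on its first block subdiagonal and zeros elsewhere, so $x_k$ determines $v_k$ and $w_k$ layer by layer. The shifted activation $\phi$ has scalar components $\varphi_1,\dots,\varphi_n$ with $\varphi_i(0)=0$.

**Assumption 1.** There are vectors $\alpha,\beta,\mu,\nu\in\mathbb R^n$ and positive vectors $d\in\mathbb R^n$, $d^1\in\mathbb R^{n_1}$ such that, for all $i$ and all $s,t\in[-d_i,d_i]$,
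$$\alpha_i\le\frac{\varphi_i(t)}{t}\le\beta_i\quad(t\neq0),\qquad \mu_i\le\frac{\varphi_i(t)-\varphi_i(s)}{t-s}\le\nu_i\quad(t\ne s).$$
Moreover, $v\in[-d,d]$ whenever the first-layer input $v^1=Qx$ lies in $[-d^1,d^1]$.

### B. Integral quadratic constraints

All signals are set to zero at negative times.

**Definition 1 (Local hard IQC).** Let $\Psi$ be a causal linear filter and $P$ a symmetric matrix. We say that $\phi$ satisfies the hard IQC $(\Psi,P)$ on $[-d,d]$ if
$$\sum_{k=0}^N r_k^\top Pr_k\ge0$$
for every $N\geq 0$ and all $v_0,\dots,v_N\in[-d,d]$. Here $r$ is the output of $\Psi$ with zero initial state and input $(v_k,w_k)$, $w_k=\phi(v_k)$.

### C. Circle / Yakubovich multipliers

Let $\Psi^{\rm cy}$ be the filter with output
$$r_k^{\rm cy}=(v_k,\ v_k-v_{k-1},\ w_k,\ w_k-w_{k-1}).$$
Let $\mathbf\Pi^{\rm cy}$ be the set of all $\Pi\in\mathbb S^{4n}$ such that
$$\begin{bmatrix}I\\ \Delta\end{bmatrix}^\top\Pi\begin{bmatrix}I\\ \Delta\end{bmatrix}\succeq0\quad\text{for all diagonal }\Delta\in[(\alpha,\mu),(\beta,\nu)].$$
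Up to padding with zeros, this set contains the diagonal and full-block circle multipliers.

**Lemma 1.** *Under Assumption 1, $\phi$ satisfies the hard IQC $(\Psi^{\rm cy},\Pi)$ on $[-d,d]$ for every $\Pi\in\mathbf\Pi^{\rm cy}$.*

*Proof.* The quotients in Assumption 1 give a diagonal $\Delta_k\in[(\alpha,\mu),(\beta,\nu)]$ with
$$(w_k,\ w_k-w_{k-1})=\Delta_k\,(v_k,\ v_k-v_{k-1}).$$
If a denominator vanishes, so does its numerator, and any value in the interval serves. Hence every term $(r_k^{\rm cy})^\top\Pi r_k^{\rm cy}$ is nonnegative. ∎

### D. Acausal Zames-Falb multipliers

Let $M_{-\ell},\dots,M_\ell\in\mathbb R^{n\times n}$, and set $M_j=0$ for $|j|>\ell$. Unequal causal and anticausal orders are obtained by setting further coefficients to zero. We call an entry $(M_j)_{ih}$ *off-center* if $(j,h)\ne(0,i)$, that is, if it is not on the diagonal of $M_0$.

**Definition 2 (Admissible coefficients).** The matrices $M_j$ are admissible if the following conditions hold.

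- **(M1)** For every $i$,
$$(M_0)_{ii}\ge\sum_{(j,h)\ne(0,i)}|(M_j)_{ih}|\qquad\text{and}\qquad (M_0)_{ii}\ge\sum_{(j,h)\ne(0,i)}|(M_j)_{hi}|.$$
- **(M2)** An off-center entry $(M_j)_{ih}$ is positive only if $\varphi_i$ is odd.
- **(M3)** If $(M_j)_{ih}\ne0$, then $\varphi_i=\varphi_h$, $\mu_i=\mu_h$ and $\nu_i=\nu_h$.

If all off-center entries are nonpositive, (M1) says that $\sum_jM_j$ has nonnegative row and column sums. Thus (M1) and (M2) cover both sign conditions of [3], the general one and the one for odd activations. Condition (M3) is automatic for diagonal $M_j$. It permits block-diagonal or full $M_j$ when the activation and its slope bounds are repeated within each layer or throughout the network.

**Remark 1.** In [3], $\mu$ and $\nu$ are vectors, and their equality on coupled neurons is not stated. The proof there needs it, because the nonlinearity must still be repeated after the loop transformation. Section IV shows that the stability test fails without it. The quantities $\alpha_i,\beta_i,d_i$ may differ between coupled neurons.

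Let $\Psi^{\rm ZF}$ be the filter with output $r_k^{\rm ZF}=(v_k,\dots,v_{k-\ell},w_k,\dots,w_{k-\ell})$. Let $\mathbf\Pi^{\rm ZF}$ consist of the matrices
$$\Pi=T^\top\begin{bmatrix}0&\widetilde P^\top\\ \widetilde P&0\end{bmatrix}T,\tag{2}$$
where the $M_j$ are admissible and
$$\widetilde P=\begin{bmatrix}M_0&M_{-1}&\cdots&M_{-\ell}\\ M_1&0&\cdots&0\\ \vdots&\vdots&&\vdots\\ M_\ell&0&\cdots&0\end{bmatrix},\qquad T=\begin{bmatrix}I_{\ell+1}\otimes\operatorname{diag}(\mu)&-I\\ -I_{\ell+1}\otimes\operatorname{diag}(\nu)&I\end{bmatrix}.$$
This is the factorization of [3], with the size of $T$ matched to the $\ell+1$ taps of the filter.

**Theorem 1 (Local hard Zames-Falb IQC).** *Under Assumption 1, $\phi$ satisfies the hard IQC $(\Psi^{\rm ZF},\Pi)$ on $[-d,d]$ for every $\Pi$ of the form (2) whose coefficients satisfy (M1)–(M3).*

Appendix A contains the clipping argument, and Appendix B deduces Theorem 1 from it. Only the slope bounds are used. If they hold globally, we may take $d$ arbitrarily large and recover [3, Theorem 1], read as in Remark 1.

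### E. Comparison with earlier proofs

Table I lists what each approach to Theorem 1 has to establish. The clipping proof introduces no potential and does not decompose the multiplier. It compares the signs of finitely many numbers.

**Table I. Ingredients of the finite-horizon Zames-Falb inequality**

| | Rearrangement [3], [5] | Convex potential [9]–[11] | Clipping |
|---|---|---|---|
| Auxiliary construction | Birkhoff decomposition into permutations | Convex primitive of the nonlinearity | Clipped signal |
| Inequality used | Rearrangement inequality | Subgradient inequalities between samples and with the origin | Sign of a dominant row at a peak |
| Extra step for finite slope bounds | Passage to a multi-valued monotone map | Loop transformation or a sharper convexity inequality | None |

## III. Stability analysis

Stack the two filters into $\Psi^{\rm comb}$, with output $r=(r^{\rm ZF},r^{\rm cy})$, and let
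$$\mathbf\Pi^{\rm comb}=\{\operatorname{blkdiag}(\Pi^{\rm ZF},\Pi^{\rm cy})\mid \Pi^{\rm ZF}\in\mathbf\Pi^{\rm ZF},\ \Pi^{\rm cy}\in\mathbf\Pi^{\rm cy}\}.$$
Take any realization of $\Psi^{\rm comb}$, with state $\xi$. Connecting it to the two linear equations in (1) gives a system with state $\eta=(x,\xi)$,
$$\eta_{k+1}=A_{\rm tot}\eta_k+B_{\rm tot}w_k,\qquad r_k=C_{\rm tot}\eta_k+D_{\rm tot}w_k.$$
We write $Q_i$ for the $i$-th row of $Q$. The following is [3, Theorem 2], stated so as to include non-repeated activations.

**Theorem 2.** *Let Assumption 1 hold. Let $P\in\mathbf\Pi^{\rm comb}$, so that in particular (M1)–(M3) hold, and let*
$$X=X^\top=\begin{bmatrix}X_x&X_{x\xi}\\ X_{\xi x}&X_\xi\end{bmatrix}\succ0.$$
*Suppose that*
$$\begin{bmatrix}I&0\\ A_{\rm tot}&B_{\rm tot}\\ C_{\rm tot}&D_{\rm tot}\end{bmatrix}^\top\begin{bmatrix}-X&0&0\\0&X&0\\0&0&P\end{bmatrix}\begin{bmatrix}I&0\\ A_{\rm tot}&B_{\rm tot}\\ C_{\rm tot}&D_{\rm tot}\end{bmatrix}\prec0,\tag{3}$$
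$$\begin{bmatrix}(d_i^1)^2&Q_i&0\\ Q_i^\top&X_x&X_{x\xi}\\ 0&X_{\xi x}&X_\xi\end{bmatrix}\succeq0,\qquad i=1,\dots,n_1.\tag{4}$$
*Then the origin of (1) is locally asymptotically stable, and its ROA contains $\mathcal E(X_x,0)$.*

*Proof.* Let $V(\eta)=\eta^\top X\eta$. Take $x_0\in\mathcal E(X_x,0)$ and $\xi_0=0$, so that $V(\eta_0)=x_0^\top X_xx_0\le1$. Since (3) is strict, there is an $\varepsilon>0$ such that, for all $k$,
$$V(\eta_{k+1})-V(\eta_k)+r_k^\top Pr_k\le-\varepsilon\|\eta_k\|^2.\tag{5}$$
A Schur complement in (4) gives $(Q_ix_k)^2\le(d_i^1)^2V(\eta_k)$. By Assumption 1, therefore,
$$V(\eta_k)\le1\quad\Longrightarrow\quad v_k\in[-d,d].\tag{6}$$

We show by induction on $N$ that
$$V(\eta_N)+\varepsilon\sum_{k=0}^{N-1}\|\eta_k\|^2\le V(\eta_0).\tag{7}$$
This is trivial for $N=0$. If it holds for $0,\dots,N$, then $v_0,\dots,v_N\in[-d,d]$ by (6). Lemma 1 and Theorem 1 then give $\sum_{k=0}^Nr_k^\top Pr_k\ge0$. Summing (5) over $k=0,\dots,N$ yields (7) for $N+1$.

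By (7), we have $\lambda_{\min}(X)\|x_N\|^2\le x_0^\top X_xx_0$ for all $N$. Since $\mathcal E(X_x,0)$ is a neighborhood of the origin, this proves Lyapunov stability. Inequality (7) also gives $\sum_k\|x_k\|^2<\infty$, and hence $x_k\to0$. ∎

Undoing the shift of coordinates gives [3, Corollary 1].

**Corollary 1.** *Under the hypotheses of Theorem 2, the steady state $x_*$ of the original loop is locally asymptotically stable, and its ROA contains $\mathcal E(X_x,x_*)$.*

## IV. Example: Coupled neurons with different slope bounds

We show that the equality of slope bounds in (M3) cannot be removed from Theorem 2, even for a repeated activation.

Take $A=B=C=1$ and one bias-free layer of two neurons, with $W^0=[\,1\ \ 1\,]^\top$ and $W^1=[\,1\ \ 0\,]$. Both neurons use $\varphi(t)=\max\{-1,\min\{1,t\}\}$. The closed loop is $x_{k+1}=x_k+\varphi(x_k)$, and every nonzero trajectory diverges.

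Assumption 1 holds with
$$d=d^1=(1,1),\quad \alpha=(\tfrac23,\tfrac23),\quad\beta=(\tfrac43,\tfrac43),\quad\mu=(0,1),\quad\nu=(1,2).$$
For $\lambda>0$, choose $\ell=1$, $M_{\pm1}=0$ and
$$M_0=\lambda\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
These coefficients satisfy all of Definition 2 except the equality of slope bounds. Let $\Pi^{\rm cy}\in\mathbf\Pi^{\rm cy}$ be the matrix of the form $2\lambda\sum_{i=1}^2(w_i-\alpha_iv_i)(\beta_iv_i-w_i)$.

In the quadratic form of (3), the variables $x,\xi,w$ are free and $v=(x,x)$. Introduce the coordinates
$$z_1=w_1-x,\qquad z_2=w_2-x,\qquad z_3=x+w_1-w_2.$$
The Zames-Falb term equals $-2\lambda z_3^2$, and the circle term equals $2\lambda(\frac29x^2-z_1^2-z_2^2)$. Since $x=z_3-z_1+z_2$, we have $x^2\le3\|z\|^2$, so
$$r^\top Pr\le-\tfrac23\lambda\|z\|^2.$$

Realize the filter with $\xi_k=(v_{k-1},w_{k-1})$ and take $X=I$. Then (4) holds, and the quadratic form of (3) is at most
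$$(x+w_1)^2+x^2+\|w\|^2-\|\xi\|^2-\tfrac23\lambda\|z\|^2.$$
The map $(x,w)\mapsto z$ is invertible, so this is negative definite for large $\lambda$. Both LMIs are therefore feasible for an unstable loop.

To restore (M3) in such a case, one gives each group of coupled neurons the smallest of their $\mu_i$ and the largest of their $\nu_i$ before solving the LMIs. A different failure of coupled multipliers, for incremental constraints, is described in [15].

## V. Conclusion

We proved the stability test of [3] from first principles, for multipliers that couple only neurons with the same shifted activation and the same slope bounds. The finite-horizon Zames-Falb inequality follows because clipping a signal cannot increase the associated form. As this holds directly on the box where the slope bounds are valid, one induction over time gives stability and the estimate of the ROA. An example showed that the requirement of common slope bounds cannot be omitted.

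## Appendix

### A. The clipping argument

The following lemma is a local, two-function form of the inequality of Willems and Brockett [5].

**Lemma 2.** *Let $H\in\mathbb R^{K\times K}$. For $a=1,\dots,K$, let $p_a,q_a:\mathbb R\to\mathbb R$ vanish at zero and be nondecreasing on $[-\rho_a,\rho_a]$. Assume the following.*

- **(H1)** *For every $a$, $H_{aa}\ge\sum_{b\ne a}|H_{ab}|$ and $H_{aa}\ge\sum_{b\ne a}|H_{ba}|$.*
- **(H2)** *If $a\ne b$ and $H_{ab}\ne0$, then $p_a=p_b$ and $q_a=q_b$. If moreover $H_{ab}>0$, these functions are odd.*

*Then, with $p$ and $q$ acting componentwise,*
$$J(y):=q(y)^\top Hp(y)\ge0\qquad\text{for all }y\in[-\rho,\rho].$$

*Proof.* *Signs at a peak.* Let $y\in[-\rho,\rho]$, and suppose that $\sigma y_a=\max_b|y_b|$ with $\sigma\in\{-1,1\}$. We claim that
$$\sigma\,(Hp(y))_a\ge0\qquad\text{and}\qquad\sigma\,(H^\top q(y))_a\ge0.\tag{8}$$
Monotonicity gives $\sigma p_a(t)\le\sigma p_a(y_a)$ whenever $|t|\le|y_a|$, in particular for $t=0$ and $t=\pm y_b$. For $b\ne a$, (H2) gives $H_{ab}\,p_b(y_b)=-|H_{ab}|\,p_a(\pm y_b)$, where the argument is $-y_b$ if $H_{ab}>0$ and $y_b$ otherwise. Hence, by (H1),
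$$\sigma\,(Hp(y))_a\ \ge\ \Big(H_{aa}-\sum_{b\ne a}|H_{ab}|\Big)\,\sigma p_a(y_a)\ \ge\ 0.$$
The same computation with $H^\top$ and $q$ gives the second inequality.

*Clipping.* We use induction on the number of distinct nonzero values among the $|y_a|$. If there are none, then $J(y)=0$. Otherwise, let $c$ be the largest of them and $c'$ the next largest, with $c'=0$ if there is no other. Obtain $y'$ from $y$ by replacing each entry $\pm c$ by $\pm c'$. Then $y'\in[-\rho,\rho]$ has one nonzero magnitude fewer, so $J(y')\ge0$. Furthermore,
$$J(y)-J(y')=\big(q(y)-q(y')\big)^\top Hp(y)+\big(p(y)-p(y')\big)^\top H^\top q(y').$$
Only the modified entries contribute to these two inner products. Such an entry has $y_a=\sigma c$ and $y_a'=\sigma c'$, so it is a peak of both $y$ and $y'$. By monotonicity and (8), each of the four numbers
$$q_a(y_a)-q_a(y_a'),\qquad (Hp(y))_a,\qquad p_a(y_a)-p_a(y_a'),\qquad (H^\top q(y'))_a$$
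is zero or has the sign $\sigma$. Every product is therefore nonnegative, and $J(y)\ge J(y')\ge0$. ∎

### B. Proof of Theorem 1

Define
$$p_i(t)=\varphi_i(t)-\mu_it,\qquad q_i(t)=\nu_it-\varphi_i(t).$$
These functions vanish at zero, are nondecreasing on $[-d_i,d_i]$ by the slope bounds, and are odd if $\varphi_i$ is odd. Since
$$Tr_k^{\rm ZF}=-\big(p(v_k),\dots,p(v_{k-\ell}),\,q(v_k),\dots,q(v_{k-\ell})\big),$$
formula (2) gives
$$\tfrac12(r_k^{\rm ZF})^\top\Pi r_k^{\rm ZF}=q(v_k)^\top M_0\,p(v_k)+\sum_{j=1}^\ell\Big(q(v_k)^\top M_{-j}\,p(v_{k-j})+q(v_{k-j})^\top M_j\,p(v_k)\Big).$$
Sum over $k=0,\dots,N$. Terms involving negative times vanish, and each ordered pair of times at distance at most $\ell$ appears once, at the later of the two. Thus
$$\frac12\sum_{k=0}^N(r_k^{\rm ZF})^\top\Pi r_k^{\rm ZF}=\sum_{k,m=0}^Nq(v_k)^\top M_{m-k}\,p(v_m).$$

The right-hand side is $J(y)$ for $y=(v_0,\dots,v_N)$ and $H_{(k,i),(m,h)}=(M_{m-k})_{ih}$, where the index $(k,i)$ carries the functions $p_i,q_i$ and the bound $d_i$. The diagonal entries of $H$ are the $(M_0)_{ii}$, and its other entries are off-center entries of the $M_j$. Each of these occurs at most once in a given row or column, so (M1) implies (H1). Conditions (M2) and (M3) imply (H2). By Lemma 2, the sum is nonnegative. ∎
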